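# Second-order optimal regret in finite stochastic partial monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an anytime algorithm for globally observable finite stochastic partial monitoring with regret at most $c(p)\log T+O((\log T)^{2/3})$ against an opponent strategy $p$, where $c(p)$ is the constant of the asymptotic lower bound. The bound holds at every horizon and covers every $p$ with a unique optimal action, as well as observable ties. For almost every $p$ the remainder drops to $(\log T)^{1/2+o(1)}$. We prove that neither exponent can be lowered in general. The same algorithm has worst-case regret $O(T^{2/3})$, and regret $O(\sqrt T)$ on the easy regions of Bartók, Zolghadr & Szepesvári (2012), with no logarithmic factors.

## 1. Introduction

A finite partial-monitoring game is specified by a known loss matrix $L\in[0,1]^{N\times M}$ and a known feedback matrix $H\in\Sigma^{N\times M}$. In each round the learner picks a row, and a column is drawn independently from an unknown *opponent strategy* $p$ in the simplex $\Delta_M$. The learner pays the corresponding entry of $L$ and sees only the entry of $H$.

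Let $\ell_k$ be the $k$th row of $L$, and let $\delta_k(p)=\ell_k^\top p-\min_i\ell_i^\top p$ be the *gap* of action $k$. If $I_t$ is the action of round $t$, the expected regret is
$$R_T(p)=\mathbb E\sum_{t=1}^T\delta_{I_t}(p).$$

To keep this small, the learner has to buy about $\log T$ units of evidence against the strategies under which its preferred action is wrong. The cheapest purchase costs $c(p)\log T$. However, the prices are the gaps, and playing an action need not reveal its gap. Choosing where to buy the evidence is therefore a second partial-monitoring problem, with horizon $\log T$. This paper determines how costly that second problem can be.

### 1.1. Related work

Bartók et al. (2011) showed that local observability separates games with minimax regret $\widetilde\Theta(\sqrt T)$ from those with minimax regret $\Theta(T^{2/3})$. Bartók et al. (2012) introduced the algorithm CBP. Their individual bound (Theorem 1) is of order $T^{2/3}\log^{1/3}T$ in hard games, and they deduce a logarithmic bound in easy games. Their adaptive bound (Theorem 2) is $O(\sqrt{T\log T})$ away from the unobservable cell boundaries. Lattimore & Szepesvári (2019) removed the logarithm from the minimax rate of easy games. Tsuchiya et al. (2024) combined $O(\log T)$ stochastic regret with adversarial guarantees in both classes, without the optimal constant.

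The closest work is that of Komiyama et al. (2015). Following Graves & Lai (1997), they derive the asymptotic lower bound and match it up to $o(\log T)$. They assume a unique optimal action, a unique optimal allocation and a topological condition, and they give no worst-case bound. They also point out that an action may be needed only to learn the prices of other actions.

When rewards are observed, Dong & Ma (2022) attain the asymptotic constant in general models. Wagenmaker & Foster (2023) approach it in finite time and identify learning the allocation as a source of lower-order terms. Kirschner et al. (2021) combine asymptotic and near-minimax optimality in linear bandits. Keener (1984) studies second-order efficiency in sequential design with finitely many hypotheses.

### 1.2. Contributions

We introduce PACE, for "Price-Aware Certified Exploration". Its individual bound has the optimal leading constant and a remainder of order $(\log T)^{2/3}$, whose coefficient is polynomial in the inverse of a margin of $p$. The remainder is $(\log T)^{1/2+o(1)}$ almost everywhere (Theorem 1). PACE also removes the logarithms from the worst-case and adaptive bounds of CBP (Theorem 2).

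Theorems 3 and 4 show that both exponents in Theorem 1 are optimal over the class of games. The exponent $2/3$ is needed even in a locally observable game.

## 2. Definitions and notations

All norms are $\ell_1$ norms. The *signal matrix* $S_k$ maps $p$ to the distribution $S_kp$ of the feedback of action $k$, over the symbols in row $k$. We write $Sp=(S_kp)_k$ and $X=S\Delta_M$.

**Definition 1** (Bartók et al., 2011; 2012). The *cell* of action $i$ is $\mathcal C_i=\{p:\delta_i(p)=0\}$. Actions $i,j$ are *neighbors* if their cells have dimension $M-1$ and $\mathcal C_i\cap\mathcal C_j$ has dimension $M-2$. Such a pair is *locally observable* if
$$\ell_i-\ell_j\in\sum_{k\in N^+_{ij}}\operatorname{Im}S_k^\top,\qquad N^+_{ij}=\{k:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_k\}.$$
A game is *locally observable* if all its neighboring pairs are. It is *globally observable* if $\ell_i-\ell_j\in\sum_k\operatorname{Im}S_k^\top$ for all $i,j$.

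We assume global observability throughout. Let $\mathcal H$ be the union of the sets $\mathcal C_i\cap\mathcal C_j$ over neighbors that are not locally observable. A nonempty set $A$ of actions is *easy* if the subgame that keeps only these actions is locally observable. We put $A^+=\{k:\bigcap_{i\in A}\mathcal C_i\subseteq\mathcal C_k\}\supseteq A$.

**Definition 2** (Rivals and margin). Let $A(p)$ be the set of optimal actions, and let $F(p)=\{q\in\Delta_M:S_kq=S_kp\text{ for all }k\in A(p)\}$. Put
$$g_j(p)=\max_{i\in A(p)}\ \max_{q\in F(p)}(\ell_i-\ell_j)^\top q,\qquad J(p)=\{j:g_j(p)>0\}.$$
The members of $J(p)$ are the *rivals*. The strategy $p$ is *resolvable* if $J(p)\cap A(p)=\emptyset$. The *margin* $\mu(p)$ is the smallest positive number among the $\delta_k(p)$, the $g_j(p)$ and the entries of $Sp$.

Thus $p$ is resolvable when its optimal actions stay tied throughout $F(p)$. Every $p$ with a unique optimal action is resolvable.

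**Definition 3** (Optimal constant). For action sets $A\neq\emptyset$ and $J$, let
$$Q(A,J)=\{q\in\Delta_M:\ell_j^\top q<\ell_{\min A}^\top q\text{ for some }j\in J\}.$$
For resolvable $p$, let $B(p)=F(p)\cap Q(A(p),J(p))$. This is the part of $F(p)$ where no action of $A(p)$ is optimal. A positive vector $(r_k)_{k\notin A(p)}$ is *feasible for $p$* if
$$\sum_{k\notin A(p)}r_k\,\mathrm{KL}(S_kp\|S_kq)\ge1\quad\text{for all }q\in B(p).$$
Its *cost* is $\delta(p)^\top r$, and $c(p)$ is the infimum of these costs.

By global observability these objects depend on $p$ only through $Sp$, so we also regard them as functions on $X$.

**Definition 4** (Smooth points). Let $\kappa_s=1+\log s$. A point $x\in X$ is *$s$-smooth* if every $y$ in the affine hull of $X$ with $\|y-x\|\le1/\kappa_s$ lies in $X$, is resolvable, and satisfies
$$A(y)=A(x),\quad J(y)=J(x),\quad\mu(y)\ge1/\kappa_s,\quad 2c(x)-c(y)-c(2x-y)\le\kappa_s\|y-x\|^2 .$$

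Below, $C$ denotes constants that depend only on the game, and $b$ denotes absolute constants. Their values may change between occurrences. The algorithm uses two published results.

**Minimax strategies** (Lattimore & Szepesvári, 2019). For every horizon $n$, a globally observable game has a strategy with regret at most $Cn^{2/3}$ against every outcome sequence. A locally observable game has one with regret at most $C\sqrt n$.

**Hoffman's bound** (Hoffman, 1952). There is a game-dependent $\Lambda\ge1$ with the following property. For all $A$ and all $p,q\in\Delta_M$, some $q_0\in\Delta_M$ has $S_kq_0=S_kp$ for $k\in A$ and $\|q_0-q\|\le\Lambda\sum_{k\in A}\|S_k(q-p)\|$.

To detect rivals from empirical distributions $z=(z_k)$, we use
$$G^A_j(z)=\max_{i\in A}\ \max_{q\in\Delta_M}\Big[(\ell_i-\ell_j)^\top q-\Lambda\sum_{k\in A}\|S_kq-z_k\|\Big].$$
This function is piecewise linear and $\Lambda$-Lipschitz. Taking $q=p$, and using Hoffman's bound, respectively, gives
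$$G^A_j(Sp)\ge\max_{i\in A}(\ell_i-\ell_j)^\top p,\qquad G^{A(p)}_j(Sp)=g_j(p).\tag{1}$$

## 3. The proposed algorithm

PACE follows the estimate, test and fall back pattern of Lattimore & Szepesvári (2017) and Dong & Ma (2022). Its core is an *explorer* with its own clock $s$ and its own samples. Each step of the explorer buys about one unit of evidence. Acting on the current estimate goes back to Chernoff (1959), and tracking cumulative allocations appears in Garivier & Kaufmann (2016).

The main design question is how much to spend on learning the prices. After $n$ samples of every action they are known to within about $n^{-1/2}$. Near a kink of $c$, this error costs $sn^{-1/2}$ over $s$ steps, which suggests $n=s^{2/3}$. Where $c$ is smooth it costs only $s/n$, which suggests $n=\sqrt s$. The explorer chooses between these rates from the data.

Let $n_k$ and $\hat\nu_k$ be the explorer's current sample count and empirical feedback distribution for action $k$. To *raise* $n_k$ to a value means to play $k$ until $n_k$ is at least that value. Fix vectors with $\ell_k-\ell_1=\sum_jS_j^\top v_{kj}$, and estimate the gaps by
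$$\hat\delta_k=\sum_jv_{kj}^\top\hat\nu_j-\min_i\sum_jv_{ij}^\top\hat\nu_j .$$
Then $|\hat\delta_k-\delta_k(p)|\le C\|\hat\nu-Sp\|$.

---
**Algorithm 1** Step $s$ of the explorer

1. Raise every $n_k$ to $\sqrt s$. Set $A_s=\{k:\hat\delta_k\le s^{-1/6}\}^+$ and $J_s=\{j\notin A_s:G_j^{A_s}(\hat\nu)>s^{-1/6}\}$.
2. Raise $n_k$ to $s^4$ for $k\in A_s$.
3. *Smooth step.* Suppose some $s$-smooth $x$ has $(A(x),J(x))=(A_s,J_s)$ and $\|x_k-\hat\nu_k\|\le\kappa_s/\sqrt{n_k}$ for all $k$. Then let $r^s$ be feasible for $x$ with cost at most $c(x)+1/s$, and truncate its entries at $s$.
4. *Rough step.* Otherwise, raise every $n_k$ to $s^{2/3}$. Let $r^s$ minimize $\sum_{k\notin A_s}\hat\delta_kr_k$ over $r_k\in[1/s,s]$, subject to $\sum_{k\notin A_s}r_k\mathrm{KL}(\hat\nu_k\|S_kq)\ge1$ for every $q\in Q(A_s,J_s)$ with $\max_{k\in A_s}\|S_kq-\hat\nu_k\|\le1/s$. If the constraints cannot be met, let $r^s=0$.
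5. Put $r^s_k=0$ for $k\in A_s$. Raise every $n_k$ to $\sum_{u\le s}r^u_k$. With $\inf\emptyset=\infty$, compute the evidence
$$Z_s=\inf_{q\in Q(A_s,J_s)}\sum_kn_k\mathrm{KL}(\hat\nu_k\|S_kq)-(M+2)\sum_k\log(n_k+1).$$

---

After step $s$, every count is at most $s^4$. The evidence concerns only the proposed rivals $J_s$. The remaining actions are handled by a test that plays only actions of $A_s$, and so is free when the proposal is correct.

**Test of $(A,J)$ in epoch $m$.** For $n=1,2,4,\dots$ with $n\le e^m/m$, play every action of $A$ afresh $n$ times, obtaining empirical distributions $z$. Stop and reject if $\max_{j\notin J}G^A_j(z)>\rho_n$, where $\rho_n=\Lambda N\sqrt{6m/n}$. The pair *passes* if no stage rejects it.

---
**Algorithm 2** PACE

Start with $s=0$. In epoch $m=1,2,\dots$, let $\lambda_m=m+2\log m$ and do the following.

1. If $s\ge\lambda_m$, $Z_s\ge\lambda_m$ and $(A_s,J_s)$ has not been tested in this epoch, test it. If it passes, go to line 3.
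2. If $s+1>e^{m/8}$, go to line 4. Otherwise increase $s$ by one, run step $s$ of the explorer, and return to line 1.
3. *Commit.* For $\lceil e^m\rceil$ rounds, run the minimax strategy of the subgame $A_s$ if $A_s$ is easy, and play $\min A_s$ if it is not. End the epoch.
4. *Fall back.* Compute gap estimates $\tilde\delta_k$ from $\lceil e^{m/2}\rceil$ fresh plays of every action. Let $A=\{k:\tilde\delta_k\le e^{-m/8}\}^+$. For $\lceil e^m\rceil$ rounds, run the minimax strategy of the subgame $A$ if $A$ is easy, and that of the whole game if it is not.

---

**Computational complexity.** Our results are statistical, and we make no claim of efficiency. In particular, we give no practical procedure for recognizing smooth points. Making every step rough preserves all our upper bounds except (3).

## 4. Analysis of the algorithm

We begin with the individual regret. Complete proofs are in the appendix.

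**Theorem 1.** *For every globally observable game, every resolvable $p$ and every $T\ge3$, PACE satisfies*
$$R_T(p)\le c(p)\log T+C\mu(p)^{-b}(\log T)^{2/3}.\tag{2}$$
*Moreover, for Lebesgue-almost every $p$,*
$$R_T(p)\le c(p)\log T+O_p\big((\log T)^{1/2}(\log\log T)^b\big).\tag{3}$$

Both terms come from the explorer. The first pays for the evidence, and the second covers learning the allocation and the sampling error. Tests, commitments and fallbacks contribute an amount that is bounded in $T$.

The next theorem gives bounds that are uniform in $p$.

**Theorem 2.** *PACE satisfies $R_T(p)\le CT^{2/3}$ for all $p$ and $T$. If the closure of $\Delta'\subseteq\Delta_M$ is disjoint from $\mathcal H$, then there is a constant $C'$ with $R_T(p)\le C'\sqrt T$ for all $p\in\Delta'$ and all $T$.*

The condition on $\Delta'$ is that of Bartók et al. (2012), and $\Delta'$ is not an input of the algorithm. Taking $\Delta'=\Delta_M$ gives the following.

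**Corollary 1.** *In a locally observable game, PACE has worst-case regret $O(\sqrt T)$.*

Standard change-of-measure arguments explain the leading constant in Theorem 1 and the restriction to resolvable strategies.

**Proposition 1.**

*(i) Let $p$ be resolvable. An algorithm with regret at most $T^{o(1)}$ at $p$ and at every $q\in B(p)$ has $\liminf R_T(p)/\log T\ge c(p)$. If distinct loss vectors have distinct expected losses under $p$, the hypothesis is needed only for resolvable $q$.*

*(ii) If $p$ has full support and is not resolvable, then every algorithm with worst-case regret $O(T^{2/3})$ has $R_T(p)=\Omega(T^{2/3})$.*

*Remark 1.* By part (ii) and Theorem 2, every full-support $p\notin\mathcal H$ is resolvable. At unresolvable full-support strategies, the rate $T^{2/3}$ of PACE is forced. We do not determine the individual rate at unresolvable ties on the boundary of the simplex. There we prove only Theorem 2, whereas Bartók et al. (2012) state a logarithmic bound if the game is locally observable.

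## 5. Examples

Two games show that the exponents in Theorem 1 are optimal. Since $c(p)$ is determined by alternatives arbitrarily close to a cell boundary, we need a quantitative form of consistency. Call an algorithm *tame* if, for some constants $C_0,b_0$,
$$R_T(q)\le C_0\big(\log T/\mu(q)\big)^{b_0}\quad\text{for all resolvable }q\text{ and all }T\ge3.$$
By Lemma 1(i) below, every algorithm with a bound of the form (2) is tame. We use integer losses in this section. Rescaling them to $[0,1]$ changes only constants.

### 5.1. A locally observable game

The outcome is a pair of bits $(x,y)$.

| Action | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Loss | $0$ | $4(1-2x)$ | $1+y$ | $2-y$ | $1$ |
| Feedback | none | $x$ | $x$ | $x$ | $y$ |

Only actions 1 and 2 can be optimal, and action 2 observes their loss difference. Actions 3 and 4 provide the same information, and only action 5 tells which of them is cheaper. This mechanism is borrowed from the four-state game of Komiyama et al. (2015).

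For $|\epsilon|\le1/4$, let $p_\epsilon$ make the bits independent with means $1/4$ and $1/2+\epsilon$. Action 1 is uniquely optimal under each $p_\epsilon$, and the margins are at least $1/4$.

**Theorem 3.** *In this game, every tame algorithm satisfies, for all large $T$,*
$$\sup_{|\epsilon|\le1/4}\big[R_T(p_\epsilon)-c(p_\epsilon)\log T\big]\ge\tfrac1{20}(\log T)^{2/3}.$$

### 5.2. A game with a smoothly varying allocation

Now the outcome is a triple of bits $(x,x',y)$.

| Action | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Loss | $0$ | $x'-x$ | $1+y$ | $2-y$ | $1$ |
| Feedback | none | none | $x$ | $x'$ | $y$ |

Both actions 3 and 4 are needed, and their best proportion depends smoothly on the mean of $y$.

**Theorem 4.** *In this game, every tame algorithm satisfies, for almost every $p\in\mathcal C_1$,*
$$\limsup_{T\to\infty}\frac{R_T(p)-c(p)\log T}{\sqrt{\log T}}>0.$$

## Appendix

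We use a separate, independent i.i.d. table of symbols for each action in the explorer and in each possible stage of each test. The explorer reads only its own tables, so all its steps are defined whether or not PACE executes them.

Let $\nu=Sp$, and let $\hat\nu_k(n)$ be the empirical distribution of the first $n$ entries of a table for action $k$. The maximal form of Hoeffding's inequality gives
$$\mathbb P\big(\exists n\ge n_0:\|\hat\nu_k(n)-\nu_k\|>t\big)\le2^Me^{-n_0t^2/2}.\tag{4}$$

Let $\sigma_0$ be the largest $s$ such that the explorer's tables have $\|\hat\nu_k(n)-\nu_k\|>\kappa_s/\sqrt n$ for some $k$ and some $n\le s^4$. Put $\sigma_0=0$ if there is no such $s$. For a given $s$ this event has probability at most $N2^Ms^4e^{-\kappa_s^2/2}$. Hence each moment of $\sigma_0$ is bounded uniformly in $p$.

### A. The explorer

In this section $p$ is resolvable. We drop the argument $p$ and write $a=\min A$. The letter $K$ denotes quantities of the form $C\mu^{-b}$, and $K_s$ denotes quantities of the form $K\kappa_s^b$.

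**Lemma 1.**

*(i) $c\le K$. Hence a vector $r\geq0$ of cost at most $c+1$ has $\|r\|\le K$.*

*(ii) Let $0<\eta\le1/K$, and let $q\in Q(A,J)$ satisfy $\|S_kq-\nu_k\|\le\eta$ for $k\in A$. There is $q'\in B(p)$ such that, for every $k$ and every distribution $z$ with $\operatorname{supp}z\subseteq\operatorname{supp}\nu_k$,*
$$\mathrm{KL}(z\|S_kq)\ge\mathrm{KL}(\nu_k\|S_kq')-K\eta-\|z-\nu_k\|\log(1/\eta).$$

*(iii) Let $\operatorname{supp}z\subseteq\operatorname{supp}\nu_k$ and $\|z-\nu_k\|\le\epsilon\le\mu/4$. For any distribution $w$, each of $\mathrm{KL}(z\|w)$ and $\mathrm{KL}(\nu_k\|w)$ is at least $1-\epsilon/\mu$ times the other, minus $K\epsilon$.*

*Proof.* (i) If $q\in B(p)$, some $j\notin A$ has $(\ell_j-\ell_a)^\top(p-q)\ge\mu$. Global observability and Pinsker's inequality give $\sum_{k\notin A}\mathrm{KL}(\nu_k\|S_kq)\ge\mu^2/C$. So the constant vector $C/\mu^2$ is feasible. The second claim holds because positive gaps are at least $\mu$.

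(ii) Choose $j\in J$ with $(\ell_a-\ell_j)^\top q>0$, and put $\eta'=\Lambda N\eta$. Hoffman's bound gives $q_0\in F(p)$ with $\|q_0-q\|\le\eta'$. By resolvability, some $q_1\in F(p)$ has $(\ell_a-\ell_j)^\top q_1=g_j\ge\mu$.

The point $q_2=(1-\mu/4)q_1+(\mu/4)p$ satisfies $(\ell_a-\ell_j)^\top q_2\ge\mu/2$, and $S_kq_2\ge\mu^2/4$ on the support of $\nu_k$. Set
$$\theta=8\eta'/\mu^2\le1/2,\qquad q'=(1-\theta)q_0+\theta q_2 .$$
Then $(\ell_a-\ell_j)^\top q'\ge-\eta'+\theta\mu/2>0$, so $q'\in B(p)$.

On the support of $\nu_k$ we have $S_kq'\ge(1-\theta)S_kq+\eta$. Therefore
$$\mathrm{KL}(z\|S_kq)+2\theta\ge\mathrm{KL}(z\|S_kq')\ge\sum_yz(y)\log\frac{\nu_k(y)}{(S_kq')(y)}.$$
On that support, both the numerator and the denominator lie in $[\eta,1]$. Replacing $z$ by $\nu_k$ thus changes the sum by at most $\|z-\nu_k\|\log(1/\eta)$.

(iii) Each of $z,\nu_k$ is entrywise at least $1-\epsilon/\mu$ times the other. The same then holds for their cross-entropies relative to $w$. Their entropies are at most $\log M$ and differ by at most $K\epsilon$. ∎

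Let $\sigma=\max(\sigma_0,s_0)$, where $s_0$ is a sufficiently large integer of size $K$. Define
$$\epsilon_s=s^{-1/3}+\sum_k\ \max_{s^{2/3}\le n\le s^4}\|\hat\nu_k(n)-\nu_k\|.$$
We always have $\epsilon_s\le C$, and $\epsilon_s\le C\kappa_ss^{-1/3}$ for $s>\sigma$. By (4), $\mathbb E\epsilon_s\le Cs^{-1/3}$.

**Lemma 2.** *For $s>\sigma$ we have $(A_s,J_s)=(A,J)$, $\|r^s\|\le K_s$, and*
$$\delta^\top r^s\le c+\xi_s,\qquad\inf_{q\in B(p)}\sum_{k\notin A}r^s_k\mathrm{KL}(\nu_k\|S_kq)\ge1-\xi_s .$$
*Here $\xi_s=K\epsilon_s$ for a rough step. For a smooth step, $\xi_s=K_s\big(s^{-1/2}+\sum_kr^s_k/\sqrt{n_k}\big)$, with the counts as in line 3 of Algorithm 1.*

*Proof.* The estimates in line 1 have errors at most $C\kappa_ss^{-1/4}\le s^{-1/6}<\mu/2$. Also $A^+=A$, because $p\in\bigcap_{i\in A}\mathcal C_i$. Together with (1), this gives $(A_s,J_s)=(A,J)$. After line 2, $\|\hat\nu_k-\nu_k\|\le\kappa_s/s^2\le1/(2s)$ for $k\in A$.

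*Rough step.* The strategies $q$ constrained in line 4 include all of $B(p)$. Each of them satisfies the hypothesis of Lemma 1(ii) with $\eta=2/s$.

Let $r$ be feasible for $p$ with cost at most $c+1/s$. Lemma 1(ii) with $z=\nu_k$, followed by Lemma 1(iii), gives $\sum_kr_k\mathrm{KL}(\hat\nu_k\|S_kq)\ge1-K\epsilon_s\ge1/2$ for all these $q$. So the vector with entries $r_k/(1-K\epsilon_s)+1/s$ is admissible in line 4. Its estimated cost is at most $c+K\epsilon_s$, and hence so is that of $r^s$.

Since $\hat\delta_k\ge\mu/2$ outside $A$, we get $\|r^s\|\le K$, and then $\delta^\top r^s\le c+K\epsilon_s$. The other direction of Lemma 1(iii), applied to the constraints on $r^s$, gives the last claim.

*Smooth step.* Let $x$ be the chosen point and $r=r^s$. Since $\mu(x)\ge1/\kappa_s$, Lemma 1 applies at $x$ with $C\kappa_s^b$ in place of $K$. In particular, $\|r\|\le C\kappa_s^b\le s$ and the truncation is inactive.

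We have $\|x_k-\nu_k\|\le2\kappa_s/\sqrt{n_k}$, so $\|x-\nu\|\le2N\kappa_ss^{-1/4}\le1/\kappa_s$. Thus $\nu$ and its reflection $x'=2x-\nu$ both lie in the ball of Definition 4. All entries of $x$ are positive, because $x$ is in the relative interior of $X$.

Let $y\in\{\nu,x'\}$ and $q\in B(y)$. Then $q\in Q(A,J)$, and $\|S_kq-x_k\|\le1/s$ for $k\in A$. Apply Lemma 1(ii) at $x$ with $\eta=1/s$ and $z=y_k$. As $r$ is feasible for $x$,
$$\sum_{k\notin A}r_k\mathrm{KL}(y_k\|S_kq)\ge1-\zeta,\qquad\zeta=C\kappa_s^b\Big(\frac1s+\sum_k\frac{r_k}{\sqrt{n_k}}\Big).$$
For $y=\nu$ this is the last claim. For $y=x'$ it implies $\delta(x')^\top r\ge(1-\zeta)c(x')$. The gaps are affine on the ball, since the optimal set is constant there. Therefore
$$\begin{aligned}\delta(\nu)^\top r&=2\delta(x)^\top r-\delta(x')^\top r\le2c(x)-c(x')+2/s+\zeta c(x')\\&\le c(\nu)+\kappa_s\|x-\nu\|^2+2/s+\zeta c(x').\end{aligned}$$
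Since $c(x')\le C\kappa_s^b$, this is at most $c+\xi_s$. ∎

Let $\bar s\le\infty$ be the supremum of the indices of rough steps, or $0$ if there are none. For a large enough absolute constant $b_1$, put
$$\Phi_s=\kappa_s^{b_1}\sqrt s+\sum_{u\le\min(s,\bar s)}\epsilon_u .$$
For $\lambda\ge1$, let $\tau(\lambda)$ be the least $t$ such that every $s\ge t$ satisfies $s>\sigma$, $s\ge\lambda$ and $Z_s\ge\lambda$. It is nondecreasing in $\lambda$.

**Lemma 3.** *We have $\tau(\lambda)\le2\lambda+K\sigma$. The gaps of the actions played in the first $\tau(\lambda)$ steps sum to at most $c\lambda+K\Phi_{\lceil2\lambda\rceil}+K\sigma^4$.*

*Proof.* For $k\notin A$ let $w_k(s)=\sum_{\sigma<u\le s}r^u_k\le K_ss$. In a step $u\in(\sigma,s]$, the count in line 3 satisfies $n_k\ge\max(1,w_k(u-1))$. Hence $w_k(u)\le K_sn_k$. Since $\sum_ur^u_k/\sqrt{w_k(u)}\le2\sqrt{w_k(s)}$, we obtain
$$\sum_{\sigma<u\le s}\xi_u\le K\Phi_s .$$

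*Cost.* After step $s$, each $k\notin A$ has
$$n_k\le1+\sqrt s+\min(s,\bar s)^{2/3}+2\sigma^4+w_k(s).$$
As $\epsilon_u\ge u^{-1/3}$, the third term is at most $\Phi_s$. By Lemma 2, the first $s$ steps cost at most
$$cs+K\Phi_s+C\sigma^4.\tag{5}$$

*Evidence.* Let $s>\sigma$ and $q\in Q(A,J)$. If $\|S_kq-\nu_k\|>2/s$ for some $k\in A$, Pinsker's inequality gives $n_k\mathrm{KL}(\hat\nu_k\|S_kq)\ge s^2/2\ge s$.

Otherwise, take $q'$ from Lemma 1(ii) with $\eta=2/s$. Using $n_k\ge w_k(s)$ and $\|\hat\nu_k-\nu_k\|\le\kappa_s/\sqrt{n_k}$, we get
$$\sum_kn_k\mathrm{KL}(\hat\nu_k\|S_kq)\ge\sum_{k\notin A}w_k(s)\mathrm{KL}(\nu_k\|S_kq')-K_s\sqrt s\ge\sum_{\sigma<u\le s}(1-\xi_u)-K_s\sqrt s .$$
The penalty in $Z_s$ is at most $C\kappa_s$. Hence
$$Z_s\ge s-\sigma-K\Phi_s\qquad\text{for }s>\sigma.\tag{6}$$

*Conclusion.* Since $\Phi_s\le C\sigma+Cs^{3/4}$, (6) gives $Z_s\ge s/2$ for all $s\ge K\sigma$. Thus $\tau=\tau(\lambda)\le2\lambda+K\sigma$. The increments of $\Phi$ lie in $[0,C]$, so $\Phi_\tau\le\Phi_{\lceil2\lambda\rceil}+K\sigma$.

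The index $\tau-1$ violates one of the three conditions defining $\tau$. By (6), this yields $\tau\le1+\lambda+\sigma+K\Phi_\tau$. Substitute into (5) and use $c\le K$. ∎

### B. Proof of Theorem 1

For an arbitrary $p$, let $\Omega_m$ be the event that both of the following hold.

* For all positive counts $(n_k)$, the explorer's tables satisfy $\sum_kn_k\mathrm{KL}(\hat\nu_k(n_k)\|\nu_k)<\lambda_m+(M+2)\sum_k\log(n_k+1)$.
* In every possible stage $n$ of every possible test of epoch $m$, each empirical distribution has error at most $\sqrt{6m/n}$.

For fixed counts there are at most $\prod_k(n_k+1)^M$ tuples of empirical distributions. A tuple $z$ has probability at most $\exp(-\sum_kn_k\mathrm{KL}(z_k\|\nu_k))$. Summing over the counts, the first condition fails with probability at most $e^{-\lambda_m}$. By (4), the second fails with probability at most $Cme^{-3m}$.

The explorer uses at most $Ne^{m/2}$ rounds in epoch $m$, and the whole epoch lasts between $e^m$ and $Ce^m$ rounds. So the epochs in which $\Omega_m$ fails contribute at most $\sum_mC/m^2\le C$ to the expected regret.

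**Lemma 4.** *Let $p$ be arbitrary, and suppose $\Omega_m$ holds. Let $(A',J')$ be tested in epoch $m$, and put $\Gamma=\max_{i\in A'}\delta_i(p)$.*

*(i) The test costs at most $C\min(\Gamma e^m/m,\ m/\Gamma)\le Ce^{m/2}$.*

*(ii) If the pair passes, then $\Gamma\le Cme^{-m/2}$.*

*(iii) If $p$ is resolvable and $(A',J')=(A(p),J(p))$, the pair passes.*

*Proof.* A pair is tested only when $Z_s\ge\lambda_m$. On $\Omega_m$ this implies $p\notin Q(A',J')$, so some optimal action lies outside $J'$. By (1), $U:=\max_{j\notin J'}G^{A'}_j(\nu)\ge\Gamma$.

The statistic at stage $n$ is within $\rho_n$ of $U$. Surviving that stage therefore implies $\Gamma\le2\rho_n$. So the last stage executed has $n\le\min(e^m/m,\ Cm/\Gamma^2)$, which proves (i). A passing pair survives a stage with $n\ge e^m/(2m)$, which proves (ii). In case (iii), $U\le0$ by (1), so no stage rejects. ∎

Now let $p$ be resolvable. The first $\bar m=\lceil\log T\rceil$ epochs cover $T$ rounds. We bound the cost of those in which $\Omega_m$ holds.

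*Explorer.* Once $s\ge\tau(\lambda_m)$, the true pair is eligible for testing, and it passes. So epoch $m$ executes no step beyond $\tau(\lambda_m)\le\tau(\lambda_{\bar m})$. Lemma 3 bounds the total cost of these steps.

*Tests.* Pairs tested in epoch $m$ come from steps $s\ge m$. If $m>\sigma$ they equal the true pair and cost nothing. If $m\le\sigma$ there are at most $3^N$ tests, each costing at most $Cm/\mu$. The total is at most $K\sigma^2$.

*Commitments.* By Lemma 4(ii), only optimal actions are played unless $Cme^{-m/2}\ge\mu$. That inequality forces $e^m\le K$, so the total is at most $K$.

*Fallbacks.* A fallback requires $e^{m/8}<\tau(\lambda_m)\le2\lambda_m+K\sigma$, and hence $e^m\le K\sigma^8$. The total is at most $K\sigma^8$.

Since $\mathbb E\sigma^8\le K$, we conclude that
$$R_T(p)\le c\lambda_{\bar m}+K\,\mathbb E\Phi_{\lceil2\lambda_{\bar m}\rceil}+K.\tag{7}$$
We have $\lambda_{\bar m}\le\log T+1+2\log(1+\log T)$ and $\mathbb E\Phi_s\le Cs^{2/3}$. This proves (2).

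For (3), note that the functions $\delta_k$ and $G^{A'}_j$ are continuous and piecewise linear on $X$. Remove from $X$ its relative boundary and finitely many lower-dimensional polytopes, so that all these functions have locally constant signs on what remains. There $A$ and $J$ are locally constant, and $\mu$ is locally bounded away from zero. Actions tied on an open set have identical loss vectors, so all remaining points are resolvable.

Definition 3 describes $c$ by a first-order formula in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996). A function definable in an o-minimal expansion of the real field, on an open domain, is twice continuously differentiable outside a relatively closed set of lower dimension (van den Dries, 1998, Chapter 7).

It follows that almost every point of $X$ is $s$-smooth for all large $s$. The affine surjection $S:\Delta_M\to X$ pulls null sets back to null sets. So for almost every $p$ there is $s_1(p)$ such that $\nu$ is $s$-smooth for all $s\ge s_1(p)$.

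For $s>\max(\sigma,s_1(p))$, the point $x=\nu$ qualifies in line 3 of Algorithm 1. Hence $\bar s\le\sigma+s_1(p)$, and $\mathbb E\Phi_s\le\kappa_s^{b_1}\sqrt s+O_p(1)$. Now (7) gives (3). ∎

### C. Proof of Theorem 2

**Lemma 5.** *If $p\notin\mathcal H$ and $\emptyset\ne A\subseteq A(p)$, then $A^+$ is easy.*

*Proof.* We first show that $A(p)$ is easy. Let $\mathcal C'_i$ be the cells of that subgame, and let $\phi(q)=p+\theta(q-p)$. For small $\theta>0$, only actions in $A(p)$ can be optimal on $\phi(\Delta_M)$. These actions are tied at $p$. Hence, for $i\in A(p)$,
$$\mathcal C_i\subseteq\mathcal C'_i,\qquad\phi(\mathcal C'_i)\subseteq\mathcal C_i .$$
So cells and their pairwise intersections have the same dimensions in the two games.

Neighbors $i,j$ of the subgame are therefore neighbors in the whole game. They are locally observable there, because $p\in\mathcal C_i\cap\mathcal C_j$ and $p\notin\mathcal H$. Each $k\in N^+_{ij}$ belongs to $A(p)$. If $q\in\mathcal C'_i\cap\mathcal C'_j$, then $\phi(q)\in\mathcal C_k$, and so $q\in\mathcal C'_k$. Thus $k$ also belongs to the neighborhood set of $i,j$ in the subgame, which proves that $A(p)$ is easy.

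For general $A$, let $P=\bigcap_{i\in A}\mathcal C_i\ni p$. Since $\mathcal H$ is closed, the relative interior of $P$ contains a point $p'\notin\mathcal H$. Each gap is affine and nonnegative on $P$, so it vanishes at $p'$ exactly when it vanishes on $P$. Hence $A^+=A(p')$, which is easy. ∎

As in Section B, failures of $\Omega_m$ cost at most $C$ in total. On $\Omega_m$, the explorer, the tests and the sampling part of a fallback cost at most $Ce^{m/2}$ in epoch $m$. A commitment costs at most $Cme^{m/2}$, by Lemma 4(ii).

By (4), the fallback estimates are accurate to $e^{-m/8}$, except with probability $Ce^{-m}$. When they are accurate, the fallback set contains an optimal action. The rest of the fallback then has expected cost at most $Ce^{m/2}$ if that set is easy, and at most $Ce^{2m/3}$ otherwise. Summing over $m\le\bar m$ gives the bound $CT^{2/3}$.

Now consider $\Delta'$. Its closure is compact and the gaps are continuous. So there is $\eta_0>0$ such that, for each $p\in\Delta'$, the set $\{k:\delta_k(p)\le\eta_0\}$ is contained in $A(p_0)$ for some $p_0\notin\mathcal H$. By Lemma 5, $A^+$ is easy for every nonempty set $A$ of actions with gaps at most $\eta_0$.

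Let $m$ exceed a constant depending on the game and $\eta_0$. An accurate fallback then selects an easy set. If $\sigma_0<m$, the gap estimates in line 1 of every step $s\ge m$ are accurate to $s^{-1/6}\le\eta_0/2$. So $A_s$ is easy and contains an optimal action.

A commitment to such a set has conditional expected cost at most $Ce^{m/2}$. Other commitments contribute at most $Cme^{m/2}\,\mathbb P(\sigma_0\ge m)\le Ce^{m/2}$. Summing over the epochs gives $C'\sqrt T$. ∎

### D. Lower bounds

Let $T_k$ be the number of plays of action $k$ in $T$ rounds, and let $\mathbb P_p$ be the law of the history. We use the chain rule
$$\mathrm{KL}(\mathbb P_p\|\mathbb P_q)=\sum_k\mathbb E_p[T_k]\,\mathrm{KL}(S_kp\|S_kq).$$
In this section $\lambda=\log T$, and $\mathrm{kl}$ is the Bernoulli divergence. Constants may depend on the algorithm and on the strategies held fixed, and $\gamma$ denotes small positive constants.

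*Proof of Proposition 1.* (i) Suppose the lower limit is finite. Pass to a subsequence that attains it and along which $\mathbb E_pT_k/\lambda\to r_k$ for all $k\notin A(p)$.

For $q\in B(p)$ and small $\theta>0$, the point $q_\theta=(1-\theta)q+\theta p$ is in $B(p)$. Its divergences from $p$ are finite and no larger than those of $q$. Under the additional hypothesis, $q_\theta$ is resolvable for all but finitely many $\theta$.

Apply the Bretagnolle–Huber inequality to the event that $A(p)$ is played in at least half of the rounds. This gives
$$R_T(p)+R_T(q_\theta)\ge\gamma T\exp\big(-\mathrm{KL}(\mathbb P_p\|\mathbb P_{q_\theta})\big).$$
Hence $\sum_kr_k\mathrm{KL}(S_kp\|S_kq_\theta)\ge1$. So $(r_k+\epsilon)_k$ is feasible for every $\epsilon>0$, and $\delta(p)^\top r\ge c(p)$.

(ii) There are $i,j\in A(p)$ and $q\in F(p)$ with $\beta=(\ell_i-\ell_j)^\top q>0$. For small $\epsilon$, let $p_\pm=p\pm\epsilon(q-p)\in F(p)$. Every action satisfies $\delta_k(p_+)+\delta_k(p_-)\ge\epsilon\beta$. Therefore
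$$R_T(p_+)+R_T(p_-)\ge\epsilon\beta T\big(1-\mathrm{TV}(\mathbb P_{p_+},\mathbb P_{p_-})\big).$$
Take $\epsilon$ to be a large multiple of $T^{-1/3}$. The worst-case bound forces the total variation distance to be at least $1/2$. By Pinsker's inequality, one of the two divergences $\mathrm{KL}(\mathbb P_p\|\mathbb P_{p_\pm})$ is then at least $1/8$. Only actions outside $A(p)$ contribute to them, so both are at most $C\epsilon^2R_T(p)$. ∎

For full-support $p$ and $q$, let $W_q=\log(d\mathbb P_p/d\mathbb P_q)$. By the log-sum inequality, every event $E$ satisfies
$$\mathbb E_p[W_q\mathbf 1_E]\ge\mathbb P_p(E)\log\mathbb P_p(E)\ge-1.\tag{8}$$

**Lemma 6.** *For a tame algorithm there is $b_2$ such that the following holds for all large $T$. If $p,q$ have full support, margins at least $1/\lambda$, $A(p)=\{1\}$ and $A(q)=\{2\}$, then*
$$\mathbb P_p(W_q<\lambda-b_2\log\lambda)\le\lambda^{-2}.$$

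*Proof.* Let $E=\{T_1\ge T/2\}$. By Markov's inequality, $\mathbb P_p(E^c)$ and $\mathbb P_q(E)$ are at most $2C_0\lambda^{2b_0+1}/T$. The probability in question is at most $\mathbb P_p(E^c)+T\lambda^{-b_2}\mathbb P_q(E)$. Take $b_2=2b_0+4$. ∎

*Proof of Theorem 3.* Under $p_\epsilon$, actions $2,3,4,5$ have gaps $2$, $\frac32+\epsilon$, $\frac32-\epsilon$ and $1$. The set $B(p_\epsilon)$ consists of the strategies with $\mathbb Ex>1/2$. With $d=\mathrm{kl}(1/4,1/2)$, using the cheaper of actions 3 and 4 gives $c(p_\epsilon)\le(\frac32-|\epsilon|)/d$.

Obtain $q$ from $p_\epsilon$ by changing the mean of $x$ to $1/2+1/\lambda$. Then $A(q)=\{2\}$, $J(q)=\emptyset$ and $\mu(q)\ge1/\lambda$. Let $n=T_2+T_3+T_4$. For large $T$,
$$W_q\le n\log2,\qquad\mathbb EW_q=(d+O(1/\lambda))\,\mathbb En.$$
Lemma 6 and (8) now give, uniformly in $\epsilon$,
$$\mathbb P(n\ge\lambda)\ge1-\lambda^{-2},\qquad\mathbb En\ge\lambda/d-O(\log\lambda).$$

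Take $\epsilon=\lambda^{-1/3}$, and let $D_\pm=R_T(p_{\pm\epsilon})-c(p_{\pm\epsilon})\lambda$. Subtracting $(\frac32-\epsilon)\mathbb En$ from the regret gives
$$D_+\ge2\epsilon\,\mathbb E_+T_3+\mathbb E_+T_5-O(\log\lambda),\qquad D_-\ge2\epsilon\,\mathbb E_-[T_2+T_4]-O(\log\lambda).$$
If $\mathbb E_+T_5\ge\lambda^{2/3}/18$, we are done.

Otherwise $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le9\epsilon^2\mathbb E_+T_5\le1/2$, because only action 5 distinguishes the two strategies. Pinsker's inequality gives
$$\mathbb P_+(T_3\ge\lambda/2)+\mathbb P_-(T_3<\lambda/2)\ge1/2.$$
When $T_3<\lambda/2$ and $n\ge\lambda$, we have $T_2+T_4\ge\lambda/2$. Hence $D_++D_-\ge\lambda^{2/3}/2-O(\log\lambda)$, which proves the theorem. ∎

*Proof of Theorem 4.* Everything depends on $p$ only through the means $(\alpha,\alpha',v)$ of the three bits, so we may take the bits to be independent. Fix $0<\alpha<\alpha'<1$ and a compact interval $I\subset(0,1)$. For $v\in I$ write $D_T(v)=R_T(p)-c(p)\lambda$.

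*The constant.* Define $z_v\in(\alpha,\alpha')$ and $c_v$ by
$$c_v\,\mathrm{kl}(\alpha,z_v)=1+v,\qquad c_v\,\mathrm{kl}(\alpha',z_v)=2-v.$$
The ratio $\mathrm{kl}(\alpha,z)/\mathrm{kl}(\alpha',z)$ increases from $0$ to $\infty$ on $(\alpha,\alpha')$, so the solution is unique. Moreover, $v$ is a smooth function of $z_v$. Hence $|z_v-z_{v'}|\ge2\gamma_0|v-v'|$ on $I$, for some $\gamma_0>0$.

Choose $r_3,r_4>0$ with $r_3\alpha+r_4\alpha'=(r_3+r_4)z_v$, and let
$$f(\beta,\beta')=r_3\mathrm{kl}(\alpha,\beta)+r_4\mathrm{kl}(\alpha',\beta').$$
Scale the weights so that $f(z_v,z_v)=1$. This convex function vanishes at $(\alpha,\alpha')$, and its minimum on the diagonal is at $z_v$. So $f\ge1$ whenever $\beta>\beta'$, which is the condition describing $B(p)$. Giving arbitrarily small weights to actions 2 and 5 shows that $c(p)\le c_v$.

*A pathwise inequality.* Let $n=T_3+T_4$, and let $\hat z$ be the fraction of ones among the bits observed with these two actions (arbitrary if $n=0$). Let $W(z)$ be the log-likelihood ratio of $p$ against the means $(z,z,v)$. Then
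$$R_T(p)\ge c_v\mathbb EW(z_v)+\mathbb ET_5,\qquad W(z_v)-W(z)=n\big[\mathrm{kl}(\hat z,z_v)-\mathrm{kl}(\hat z,z)\big].$$
Put $h=\gamma_0\lambda^{-1/4}$. If $|\hat z-z_v|\ge h$, one of the points $z=z_v\pm h$ lies between $z_v$ and $\hat z$. For that point the last difference is at least $n\,\mathrm{kl}(z,z_v)\ge2nh^2$.

For each $z\in\{z_v,z_v-h,z_v+h\}$, let $q_z$ have means $(z+1/\lambda,z,v)$. Then $A(q_z)=\{2\}$. Since $F(q_z)=\Delta_M$, the numbers $g_j(q_z)$ are integers, and so $\mu(q_z)\ge1/\lambda$ for large $T$. Also $W_{q_z}\le Cn$ and $|W_{q_z}-W(z)|\le Cn/\lambda$.

By Lemma 6, with probability at least $1-3\lambda^{-2}$ we have $n\ge\gamma\lambda$ and
$$W(z_v)\ge\lambda-b_2\log\lambda-Cn/\lambda+\gamma\sqrt\lambda\;\mathbf 1\{|\hat z-z_v|\ge h\}.$$
If $D_T(v)\le\sqrt\lambda$, then $\mathbb En\le R_T(p)\le C\lambda$. In that case, taking expectations and using (8) on the exceptional event gives
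$$D_T(v)\ge\mathbb E_vT_5+\gamma\sqrt\lambda\;\mathbb P_v(|\hat z-z_v|\ge h)-O(\log\lambda).\tag{9}$$

*Two nearby strategies.* Let $v,v'\in I$ with $|v-v'|=\lambda^{-1/4}$. The events $\{|\hat z-z_v|<h\}$ and $\{|\hat z-z_{v'}|<h\}$ are disjoint, and $\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le C\lambda^{-1/2}\mathbb E_vT_5$. So either $\mathbb E_vT_5\ge\gamma\sqrt\lambda$, or the probabilities in (9) for $v$ and $v'$ sum to at least $1/2$. In all cases, for some $\gamma_1>0$ and all large $T$,
$$\max\big(D_T(v),D_T(v')\big)\ge\gamma_1\sqrt{\log T}.$$

*Almost every strategy.* For an integer $t_0$, consider the Borel set
$$\{v\in I:D_T(v)<\gamma_1\sqrt{\log T}\text{ for all }T\ge t_0\}.$$
For large $T$, it contains no two points at distance $(\log T)^{-1/4}$. By Steinhaus's theorem, the difference set of a set of positive measure contains a neighborhood of zero. So this set is null.

Take the union over $t_0$, exhaust $(0,1)$ by countably many intervals $I$, and apply Fubini's theorem in $(\alpha,\alpha')$. The exceptional triples of means form a null set, and so does their preimage in $\mathcal C_1$. ∎
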